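# Asymptotically Tight Utilization Bound for FIFO Networks of Service Curve Elements with Known Transmission Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network calculus guarantees finite delays in a FIFO network of arbitrary topology when the utilization is below $1/(h-1)$, where $h$ is the largest hop count. We consider finite networks with token-bucket flows, in which each element offers a rate-latency service curve of rate $R$ and transmits at a line rate $c\le\gamma R$. For fixed $\gamma>1$ and $h\to\infty$, we find the critical utilization over all topologies and all schedulers compatible with the service curves. It is asymptotic to $\max\{\pi^2/4,\,1/\theta(\gamma)\}/h$, with an explicit function $\theta$. Hence, to first order, knowing the line rate helps exactly when the guaranteed rate exceeds about 79.7% of it. Our sufficient conditions apply to every $h\ge2$; they give the existence of a delay bound, not its value.

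## I. Introduction

Deterministic and time-sensitive networks keep one FIFO queue per traffic class and must guarantee a finite delay to every packet. Network calculus [1] describes such a queue by a rate-latency service curve $\beta(t)=R(t-T)^+$. A selected packet, however, is sent at the line rate $c\ge R$. Mohammadpour, Stai and Le Boudec [2] showed that knowing $c$ lowers the delay bound of a packet of length $l$ at one element by $l(1/R-1/c)$; see [3] for other service curves. We ask what the same information is worth in a network.

With cyclic dependencies, the first question is whether any delay bound exists. Let $u$ be the utilization, relative to the guaranteed rates, and $h$ the largest hop count. Charny and Le Boudec [4] gave a bound for every topology when $u<1/(h-1)$. They showed that above this value a bound, if there is one, must depend on the size of the network. Andrews [5] proved that a fixed FIFO network can be unstable at arbitrarily small utilization.

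Line rates enter [4] through the total capacity of the links into an element, which gives no gain when the fan-in is unrestricted. Other sufficient conditions are computed for a given network [6], [7]. These works do not locate the utilization at which instability begins, or determine how it depends on $c/R$.

We answer both questions asymptotically. Let $u^*(h,\gamma)$ be the critical utilization for finite networks with at most $h$ hops per route, unrestricted fan-in, and $c\le\gamma R$ at every element. Define

$$\theta_s(\gamma)=\frac1{1-e^{-s}}-\frac1{\gamma s}\Big(1+\ln\frac{s}{1-e^{-s}}\Big),\qquad \theta(\gamma)=\inf_{s>0}\theta_s(\gamma).$$

Theorems 1 and 2 show that, for every fixed $\gamma>1$,

$$\lim_{h\to\infty}h\,u^*(h,\gamma)=\kappa^*(\gamma):=\max\Big\{\frac{\pi^2}{4},\ \frac1{\theta(\gamma)}\Big\}.\tag{1}$$

The two terms are equal at $\gamma^*\approx1.255$, that is, at $R/c\approx0.797$. For $\gamma\ge\gamma^*$, the limit is the same as when nothing is known about $c$. As $\gamma\downarrow1$, it grows like $\sqrt{2/(\gamma-1)}$.

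The stability proof uses fluid limits, as in [8], [9]. The term $1/\theta$ comes from a truncated, hop-dependent variant of the entropy that Bramson [10] introduced for FIFO networks with constant source and service rates. The term $\pi^2/4$ comes from the classical isoperimetric inequality for a quarter circle. The matching construction uses the per-packet inequality of [2, Lemma 1] as a scheduling rule, together with stop-and-go framing [11].

## II. System Model

A network has finitely many elements and flows, and starts empty. Each element $j$ is a FIFO system as in [2]. Its input is packetized, and it transmits each packet without pre-emption at rate $c_j\ge R_j>0$. Its cumulative input $I_j$ and output $O_j$ satisfy, for every $t$ and some $t'\le t$,

$$O_j(t)\ge I_j(t')+R_j(t-t'-T_j)^+ .$$

The scheduler is otherwise arbitrary. In particular, it may keep the head packet waiting. A packet reaches the next element when its transmission ends.

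Flow $f$ has arrival curve $\rho_ft+b_f$ at its source, with $\rho_f>0$, and follows a fixed route of $h_f\le h$ distinct elements. We call its $k$th hop the *visit* $(f,k)$. Packet lengths are bounded, and finitely many packets are emitted in finite time. The utilization is at most $u$ if $\sum_{f\ni j}\rho_f\le uR_j$ for all $j$. We always take $0<u<1$.

The network is *stable* if its total backlog is bounded, uniformly over time and over all traces satisfying these constraints. Each element then has a token-bucket input of rate $uR_j$, so [2, Theorem 1] bounds all delays. We define $u^*(h,\gamma)$ as the supremum of the $u$ for which every such network with $c_j\le\gamma R_j$ for all $j$ is stable.

## III. Improved Utilization Bound

**Theorem 1** (Sufficient conditions for stability). *Let $h\ge2$. A network as in Section II is stable if one of the following holds.*

*(a) We have $c_j\le\gamma R_j$ for all $j$ and, for some $s>0$,*

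$$(h-1)\,u\,\Big(\theta_s(\gamma)+\frac{u}{e\gamma^2s}\Big)<1-u .$$

*(b) For some $\varphi\in(0,\pi/2)$,*

$$u\,\Big(\frac{h-1}{2\varphi}+\frac1{\cos\varphi}\Big)<\frac\pi4 .$$

*In particular, $\liminf_{h\to\infty} h\,u^*(h,\gamma)\ge\kappa^*(\gamma)$ for $\gamma>1$.*

*Proof.* Suppose that the network is unstable, and take the fluid trace of Lemma 1 below. There, $F_{f,k}(t)$ counts the data of flow $f$ that have completed $k$ visits. The total backlog satisfies $X\le1$ and $X(0)=1$.

A *busy period* of element $j$ is a maximal open interval $(\sigma,\sigma+L)$ on which

$$\sup_{t'\le t}\{I_j(t)-I_j(t')-R_j(t-t')\}>0 .$$

Exactly $R_jL$ bits arrive during it. Inside it, $O_j(t)\ge I_j(\sigma)+R_j(t-\sigma)$, and outside busy periods $O_j=I_j$. Since $I_j(t)-I_j(t')\le uR_j(t-t')+X(t')$, we have

$$L\le \frac{X(\sigma)}{(1-u)R_j}.\tag{2}$$

The sources stop at time $0$, so the network eventually empties.

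Let $C_0$ bound all the lengths $L$ and all the numbers $1/\rho_f$. Put $\bar X(\tau)=\sup_{t\le\tau+2C_0}X(t)$. We shall show that, for a constant $C$ and every $\tau$,

$$\sum_{\text{busy periods with }\sigma\ge\tau+C_0}L^2\le C\bar X(\tau).\tag{3}$$

This suffices. Indeed, as $\bar X\le1$, the sum of $L^2$ over all busy periods is then finite. The backlog of element $j$ during a busy period is at most $R_jL$, so $X(t)\to0$ as $t\to-\infty$. Letting $\tau\to-\infty$ in (3) shows that there is no busy period, which contradicts $X(0)=1$.

*Case (a).* Put $v=\gamma s/(u(h-1))$ and

$$G_k(z)=(h-k)\,v\,(1-z)^++\ln^+\frac1z,\qquad H_{f,k}=\int_\tau^\infty G_k\Big(\frac{\rho_f}{F_{f,k}'}\Big)\,dF_{f,k}.$$

The integrands are bounded and nonnegative, and $H_{f,0}=0$.

Fix a busy period of an element of rate $R$. For almost every level $m$ of its aggregate traffic, $I_j$ crosses $m$ at some rate $xR>0$, and $O_j$ crosses $m$ at a rate of at most $\gamma R$. By Lemma 1(iii), flow $f$ has the same share $p_f=P'_{f,k}(m)$ in both crossings.

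For $p_f>0$, the argument of $G$ is therefore $z_f=\rho_f/(p_fxR)$ at the input, and at least $\zeta_f=\rho_f/(p_f\gamma R)$ at the output. We have

$$\begin{aligned}
\sum_f p_f\big[(1-\zeta_f)^+-(1-z_f)^+\big]&\le u\,(1/x-1/\gamma)^+,\\
\sum_f p_f(1-z_f)^+&\ge 1-u/x,\\
\sum_f p_f\big[\ln^+(1/\zeta_f)-\ln^+(1/z_f)\big]&\le\ln(\gamma/x)+u/(e\gamma).
\end{aligned}$$

The last line uses $\ln^+(1/\zeta)=\ln(1/\zeta)+\ln^+\zeta$ and $\ln^+\zeta\le\zeta/e$.

Now $G_k$ is nonincreasing and $dm=xR\,dt$. Hence the busy period contributes to $\sum_{f,k}(H_{f,k}-H_{f,k-1})$ at most

$$R\int_\sigma^{\sigma+L}\Big[\gamma s\Big(1-\frac x\gamma\Big)^++x\ln\frac\gamma x+\frac{ux}{e\gamma}-v(x-u)\Big]dt .$$

Times with $x=0$ may be included, because the integrand is positive there. The time average of $x$ is $1$. By Lemma 2(i), the contribution is at most

$$RL\Big[\gamma s\,\theta_s(\gamma)+\frac u{e\gamma}-v(1-u)\Big]=-\delta RL,$$

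where $\delta>0$ by (a).

Outside busy periods, $F'_{f,k}=F'_{f,k-1}$ almost everywhere and $G_k\le G_{k-1}$, so the contribution is nonpositive. By (2), a busy period containing $\tau$ contributes at most a constant times $\bar X(\tau)$. The whole sum telescopes to $\sum_fH_{f,h_f}\ge0$. Since $L^2\le C_0L$, we obtain (3).

*Case (b).* Put $\psi=\varphi/(h-1)$. Give the $k$th visit of each flow the weight $\lambda_k=\tan(\psi(h-k))$, and let

$$W_{f,k}=\int_\tau^\infty(F_{f,k-1}-F_{f,k})\,dt .$$

Fix a busy period of an element of rate $R$. Let $M_f$ be the amount brought by visit $(f,k)$, and put $B_f=(M_f-\rho_fL)^+$.

A bit preceded by $Ry$ bits of this busy period waits at most $y$. By the Cauchy–Schwarz inequality,

$$y\lambda\le L\sqrt{1+\lambda^2}-\sqrt{L^2-y^2}\qquad(0\le y\le L).$$

Integrating over the bits, the busy period contributes to $\sum_{f,k}\lambda_kW_{f,k}$ at most

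$$L\sum_fM_f\sqrt{1+\lambda_k^2}-\frac\pi4RL^2\ \le\ \sum_f\psi(1+\lambda_k^2)\frac{B_f^2}{2\rho_f}-\delta RL^2 .$$

Here $\delta=\pi/4-u/\cos\varphi-u/(2\psi)>0$. We used $M_f\le B_f+\rho_fL$ and the inequality of arithmetic and geometric means. If $k=1$, then $B_f=0$. If $k\ge2$, convexity of the tangent gives $\psi(1+\lambda_k^2)\le\lambda_{k-1}-\lambda_k$.

When $B_f>0$, the source constraint gives

$$F_{f,0}(\sigma-t)\ge F_{f,k-1}(\sigma)+B_f-\rho_ft\qquad(t\ge0).$$

Thus a triangle of area $B_f^2/(2\rho_f)$ lies between the graphs of $F_{f,k-1}$ and $F_{f,0}$. Its base is at most $C_0$, since $B_f\le X(\sigma)\le1$. The triangles of different busy periods lie at disjoint heights. For busy periods with $\sigma\ge\tau+C_0$, their total area is therefore at most $\sum_{i<k}W_{f,i}$.

Earlier busy periods contribute at most $2C_0\lambda_1\bar X(\tau)$ in total. Hence

$$\sum_{f,k}\lambda_kW_{f,k}\le\sum_f\sum_{k=2}^{h_f}(\lambda_{k-1}-\lambda_k)\sum_{i<k}W_{f,i}-\delta\sum_{\sigma\ge\tau+C_0}RL^2+2C_0\lambda_1\bar X(\tau).$$

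The first term on the right equals $\sum_{f,i}(\lambda_i-\lambda_{h_f})W_{f,i}$, which is at most the left side. This proves (3).

For the last assertion, take $u=\kappa/h$. For large $h$, condition (a) holds if $\kappa\theta(\gamma)<1$, and condition (b) holds if $\kappa<\pi^2/4$. ∎

**Lemma 1.** *If the network is unstable, there are nondecreasing Lipschitz functions $F_{f,0}\ge\dots\ge F_{f,h_f}$ on $\mathbb R$ with the following properties. Write $I_j=\sum F_{f,k-1}$ and $O_j=\sum F_{f,k}$, with sums over the visits to $j$.*

*(i) $F'_{f,0}\le\rho_f$, and $F_{f,0}$ is constant after time $0$. The function $X=\sum_f(F_{f,0}-F_{f,h_f})$ satisfies $X\le1=X(0)$.*

*(ii) $O_j'\le c_j$ and $O_j(t)\ge\inf_{t'\le t}\{I_j(t')+R_j(t-t')\}$.*

*(iii) For each visit to $j$, there is a nondecreasing 1-Lipschitz function $P_{f,k}$ with $F_{f,k-1}=P_{f,k}\circ I_j$ and $F_{f,k}=P_{f,k}\circ O_j$.*

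*Proof.* For each $n$, take a trace and the first time $t_n$ at which its backlog is at least $n$. After $t_n$, silence the sources and let the elements transmit without idling. The service curves still hold because $c_j\ge R_j$. The backlog never exceeds $n+\sum_fb_f$.

Extend the counters by zero before the trace starts. Subtract from the counters of each flow its emissions up to $t_n$, move the time origin to $t_n$, and divide time and data by $n$. The scaled counters are locally bounded, and uniformly Lipschitz up to an additive $O(1/n)$. A subsequence therefore converges locally uniformly. This gives (i) and the rate bound in (ii).

In the scaled service curve inequality, $t-t'$ stays bounded, because

$$O_j(t)\le I_j(t)\le I_j(t')+uR_j(t-t')+1+o(1).$$

So this inequality also passes to the limit.

Finally, by FIFO, the vectors of per-flow inputs and outputs of an element all count prefixes of one packet sequence. They form a chain for the componentwise order, and so do their limits. On a chain, each coordinate is a nondecreasing 1-Lipschitz function of the sum. This gives (iii). ∎

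The next lemma is a variant of the extremal problem behind the sharp Pinsker inequality [12].

**Lemma 2.** *(i) If $Y\ge0$ is a bounded random variable with mean $1$, then*

$$\mathbb E\Big[\Big(1-\frac Y\gamma\Big)^++\frac{Y}{\gamma s}\ln\frac\gamma Y\Big]\le\theta_s(\gamma).$$

*(ii) For $\gamma>1$, there is such a $Y$ with two values $x_1<1<x_2$, for which $\mathbb E[Y\ln(\gamma/Y)]=0$ and $\mathbb P(Y=x_1)(1-x_1/\gamma)=\theta(\gamma)$. The function $\theta$ is positive, continuous and strictly increasing on $(1,\infty)$.*

*Proof.* Let $y_1=s/(e^s-1)<1$ and $y_2=s/(1-e^{-s})>1$. Then $y_2-y_1=\ln(y_2/y_1)=s$. Consequently the line

$$y\mapsto\frac{y_2-(1+\ln y_2)\,y}{s}$$

is tangent to the concave function $1-y-(y\ln y)/s$ at $y_1$, and to the concave function $-(y\ln y)/s$ at $y_2$. It dominates their maximum. Substituting $y=Y/\gamma$ and taking expectations gives (i).

Put $q=(\ln y_2)/s\in(0,1)$, so that $q\ln y_1+(1-q)\ln y_2=0$. The quantity $q/y_1+(1-q)/y_2$ tends to $1$ as $s\to0$ and to $\infty$ as $s\to\infty$. Choose $s$ so that it equals $\gamma$.

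Let $Y$ take the values $\gamma y_1$ and $\gamma y_2$ with probabilities $q/(\gamma y_1)$ and $(1-q)/(\gamma y_2)$. Its mean is $1$, and $\mathbb E[Y\ln(\gamma/Y)]=0$. It achieves equality in (i) for this $s$, and it satisfies (i) for every other $s$. Hence $\theta(\gamma)=\theta_s(\gamma)=\mathbb E(1-Y/\gamma)^+$.

Finally, $\theta$ is an attained minimum of strictly decreasing affine functions of $1/\gamma$. It is therefore strictly increasing in $\gamma$, and continuous by concavity in $1/\gamma$. ∎

*Remark.* In the last proof, $\gamma-1\sim s^2/8$ and $\theta\sim s/4$ as $s\to0$, so $\theta(\gamma)\sim\sqrt{(\gamma-1)/2}$. Taking $Y\in\{0,\gamma\}$ in (i) gives $\theta(\gamma)\ge1-1/\gamma$. Thus $\theta(\gamma)=4/\pi^2$ has a unique root $\gamma^*$, numerically $1.255$.

**Case Studies:** The table lists utilizations, rounded down, at which stability is guaranteed for every topology. Unlike [4], Theorem 1 does not supply a numerical delay bound.

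| Condition | $h=10$ | $h=20$ | $h=50$ |
|---|---|---|---|
| $u<1/(h-1)$, from [4] | 0.111 | 0.052 | 0.020 |
| (b), any $c$, $\varphi=1.2$ | 0.120 | 0.073 | 0.033 |
| (a), $R/c\ge0.9$, $s=1$ | 0.245 | 0.144 | 0.065 |
| (a), $R/c\ge0.99$, $s=1$ | 0.308 | 0.200 | 0.104 |

## IV. Tightness of the Improved Utilization Bound

**Theorem 2.** *Let $\gamma>1$ and $\kappa>\kappa^*(\gamma)$. For every sufficiently large $h$, there is a finite network as in Section II, with at most $h$ hops per route and utilization at most $\kappa/h$, which has a trace with unbounded backlog and delay.*

*Its elements are identical, with $c=\gamma R$ and a finite latency that depends on the network. All packets have the same length, and each source has a burst of one packet.*

The construction has two parts. The first builds large bursts and needs $\kappa>\pi^2/4$. It also spreads these bursts out, so they must be compressed again by waiting behind other traffic. The second part produces enough of that traffic, on shorter time scales, and needs $\kappa\theta(\gamma)>1$.

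*Proof.*

**Step 1. We reduce the theorem to a finite object.**

A *plan* with ratio $\Gamma$ has finitely many elements and flows, with rates $R$ and $\rho$. Routes may repeat elements. The *load* of an element is the sum of $\rho/R$ over the visits to it.

Every element and every flow has its own clock. Each visit specifies an arbitrary offset between the two clocks, and times are compared through these offsets.

A flow carries finitely many *parcels*. A parcel of mass $m$ has an emission window of length at least $m/\rho$, and the emission windows of a flow are disjoint.

An element has a finite list of *batches*. Batch $i$ has an arrival window $[a_i,b_i)$ and a departure window $[g_i,d_i)$. The windows of each kind are disjoint and ordered by $i$. We call $g_i$ the *gate*, and say that the batch is *held* if $g_i\ge b_i$.

A parcel *skips* an initial part of its route, possibly empty, and belongs to one batch at each remaining visit. With $M_i$ the mass of batch $i$, we require:

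- **(P1)** $d_i\ge\max(g_i,b_i)+M_i/(\Gamma R)$.
- **(P2)** $g_i\le a_l+(M_l+\dots+M_{i-1})/R$ for some $l\le i$.
- **(P3)** The arrival window of a parcel's batch contains the parcel's previous departure window, or its emission window if this is its first batch. At a skipped visit, the emission window comes after all windows of the element.
- **(P4)** Some batch of positive mass is held.

Lemma 3 below turns a plan into an unstable packet network, with an arbitrarily small increase in ratio and load.

Fix a large integer $n$, and put $\varepsilon=1/n$ and $u=\kappa/h$. The letter $C$ denotes constants depending only on $\gamma$ and $\kappa$. Asymptotic notation refers to $h\to\infty$ with all other parameters fixed. We shall build a plan with

$$\text{ratio }\gamma+o(1),\qquad\text{route lengths}\le(1+C\varepsilon)h,\qquad\text{loads}\le(1+C\varepsilon)u.\tag{4}$$

Since $\kappa^*$ is continuous, the theorem follows by applying this with slightly smaller $\gamma$ and $\kappa$, with $\varepsilon$ small, and with $\lfloor h/(1+C\varepsilon)\rfloor$ in place of $h$.

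**Step 2. We define the elementary operations.**

*Crews.* At a given point of their routes, some flows form a *crew* of depth $J$ and width $w$ if each carries a mass of $J$ times its rate, within an interval of length at most $w$. A crew of mass $m$ thus has total rate $m/J$.

We may split a crew in any proportions, by dividing rates and parcels while keeping their past. Each part may then be terminated, or placed at any time in its next element by a choice of offset.

*Streams.* A crew of width $w$ can be sent as a *stream* of speed $x$ over an interval of length $\ell=\Omega(h^2w)$. Cut the interval into $\lfloor\ell/w\rfloor$ equal arrival windows, and give each a mass of $xR$ times its length.

These batches will be held, with departure windows of length $xw/\gamma$. Then (P1) holds with ratio $\gamma+o(1)$, and the visit multiplies the width by $x/\gamma$.

*Gates.* Let $x(t)$ be the speed of the stream arriving at an element at time $t$, or $0$ if there is none. Put

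$$S(t)=\max_{t'\le t}\Big\{t'+\int_{t'}^tx\Big\},$$

and call $S(t)-t$ the *lead*. Let $\bar w$ be the length of the longest arrival window in these streams. Unless stated otherwise, the gate of a batch is $S(a_i)+\bar w$. All stream batches are then held, and their departure windows are ordered.

To obtain (P2), consider each maximal interval in which a unit-rate fluid server fed by $x(t)$ is working, and let $\sigma$ be its start. Add a *starter* batch of mass $C_1R\bar w$, where $C_1=2\gamma/(\gamma-1)$. Both its windows begin at $\sigma-(C_1-1)\bar w$. Its arrival window has length $\bar w$, and its departure window ends at $\sigma+\bar w$.

The starter satisfies (P1) and (P2), and it serves as the index $l$ in (P2) for the subsequent batches. In every use below, it fits in the gap before $\sigma$, and its mass is $O(h^{-2})$ times that of the streams. We split it from the crew that supplies the first stream, and terminate it after the visit.

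*Narrowing.* A crew is *ready* if $w\le Jh^{-4}$. Send a ready crew through a new element as a stream of speed $1$ and length $h^2w$, choosing $R$ to fit its mass. Its width becomes $w/\gamma$, and it loses a fraction $O(h^{-2})$ of its flows to the starter.

The load is $O(h^{-2})$, and all windows lie within a time $O(Jh^{-2})$. Any width $Jh^{-O(1)}$ can be reached in $O(\log h)$ such visits.

*Work.* We call mass times number of visits *work*. A *round* is a fixed finite list of speeds for which the product of the factors $x/\gamma$ is at most $1$. A crew can repeat a round in the same elements indefinitely, with widths that stay within a constant factor. Each repetition supplies its mass once more to each stream of the round.

Consequently, a ready crew of mass $m$ with $h'=\Theta(h)$ visits left can supply any rounds of total work up to $(1-o(1))h'm$, provided their streams have lengths at least $Jh^{-O(1)}$. To do so, split it among the rounds, narrow each part, and repeat. Starters use only a mass $O(m/h)$.

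We call such a crew the *workers*. Streams of bounded speed and total length $\ell$ add $O(\ell/J)$ to the load of an element.

*Pulses.* Let $\nu=\min(\gamma-1,1)/4$. An *$\omega$-pulse* is a stream of length $\nu\omega$ and speed $1+1/\nu$. It raises the lead by $\omega$. Together with a constant number of narrowing visits, it forms a round. It costs work at most $CR\omega$, and workers of depth $J$ add at most $C\omega/J$ to the load.

*Squeezing.* Consider a crew of mass $m$, depth $J$ and width $\omega=O(J)$. Send it as one batch, immediately after an $\omega$-pulse, through an element of rate

$$R=\max\{m/(\nu\omega),\ 2m/(uJ)\}.$$

The batch is held and leaves with width at most $\nu\omega$. The crew adds at most $u/2$ to the load. All windows lie in an interval of length $(1+2\nu+o(1))\omega<\gamma\omega$.

After $O(\log h)$ such visits, the crew is ready. The total work of the pulses is at most

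$$Cm\omega/(uJ)+O(m\log h).\tag{5}$$

**Step 3. We build large bursts, using $\kappa>\pi^2/4$.**

Put

$$K=\lfloor h/n\rfloor,\qquad \rho=u/h,\qquad \alpha=\kappa\varepsilon,\qquad J_i=h\sin\frac{i\pi}{2n}.$$

A width $w\le h^{-3}$, which is a fixed power of $h$, will be chosen in Step 5.

Flows of total rate $\rho$ go through stages $i=0,\dots,n-1$. Each stage has $K$ ordinary visits and one merging visit to a single *main element* of rate $1$.

At the start of stage $i$, the flows form a crew of depth $J_i$ and width $w$, called the *core*. It is empty for $i=0$. During the stage they collect new parcels, called the *trailer*.

Because of losses to starters, the total rate in stage $i$ is $\rho_i=(1-o(1))\rho$. Put

$$\mu_i=K\rho_iJ_i=\frac\kappa n\sin\frac{i\pi}{2n}+o(1),\qquad \mu=\sum_{i<n}\mu_i\le\kappa .$$

The main element receives, in order:

1. A pulse ending at time $0$, sized so that the next gate is $7\alpha$.
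2. The cores, as consecutive streams of speed $n$, one per ordinary visit, in decreasing order of stage. Each stream has length $\Theta(1/h)$, and all arrive within $[0,\alpha]$.
3. A $7\alpha$-pulse, which follows immediately and ends before $3\alpha$.
4. A last batch with arrival window $[3\alpha,V)$ and departure window $[V,V+2\alpha)$. Here $V=7\alpha+\mu+7\alpha(1+\nu)$ is its default gate.

*(a) Collecting the trailer.* A part of the core of stage $i$ leaves at a gate between $7\alpha+\sum_{l>i}\mu_l$ and $7\alpha+\mu$. At its next ordinary visit, it arrives within $[0,\alpha]$. Hence an instant that reads $t$ at one visit reads $t-\Delta$ at the next, where

$$6\alpha+\sum_{l>i}\mu_l\le\Delta\le7\alpha+\mu+o(1).$$

The $o(1)$ allows for the extra visits in (b). In stage $0$, we simply choose $\Delta=7\alpha+\mu$.

The trailer travels in the last batch. After a visit, and after any extra visit from (b), it lies in $[V-2\alpha,V+4\alpha)$. Since $V\ge14\alpha+\mu$, the translate of this interval by $-\Delta$ lies in $[3\alpha,V)$, as (P3) requires.

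At each ordinary visit except the first of the stage, we add a parcel to the trailer. Its emission window is $[V+4\alpha-\Delta,V)$, and it skips all earlier visits. Comparing the sum with an integral, this window has length at least

$$2\alpha+\sum_{l>i}\mu_l\ \ge\ \alpha+\frac{2\kappa}{\pi}\cos\frac{i\pi}{2n}-o(1)\ \ge\ \frac{J_{i+1}-J_i}{K-1}.$$

The last inequality holds for large $h$, because its right side is at most $\frac\pi2\cos\frac{i\pi}{2n}+o(1)$ and $2\kappa/\pi>\pi/2$. We give the parcel a mass of $(J_{i+1}-J_i)/(K-1)$ times the rate of its flow.

*(b) Resetting the width.* Each ordinary visit multiplies the width of the core by $n/\gamma$. After every $n$ such visits, we reduce it from $\omega=(n/\gamma)^nw$ to $w$ by one extra visit, called a *reset*.

Group the flows by their past. A group with core mass $m$ gets its own element, of rate $m/w$. This element receives an $\omega$-pulse, then the core as one held batch, and later the trailer as one batch with $g_i=a_i$.

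The core is delayed by $O(w)$ and leaves with width at most $w$. The window of the trailer grows by $O(w)$. The group adds $w/J_i$ to the load.

A route has at most $\varepsilon h$ resets, and the total core mass is at most $\kappa/h$. So all reset pulses together need work at most a constant $B$, *independent of $h$ and $w$*. We supply them in Step 5.

*(c) Merging.* At the end of a stage, core and trailer lie in $[7\alpha,V+4\alpha)$. At the merging visit, we take $\Delta=4\alpha$ and put both in the last batch. They leave as a crew of depth $J_{i+1}$ and width $2\alpha$. We squeeze this crew and narrow it to width $w$.

The windows of these auxiliary elements end at most $o(1)$ after the crew leaves them. They therefore precede all emission windows of the next stage. Within a stage, each emission window starts at $V+4\alpha$ in the clock of the preceding main visit, after all windows of the earlier visits. Thus the emission windows are disjoint, and all skips satisfy (P3).

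The last batch has mass at most $K\rho h+n\rho h\le\alpha+o(1)$. It therefore satisfies (P1), and it gives (P4).

After the last stage, we have a ready crew of depth $h$ and mass $(1-o(1))\kappa/h$, which we call *generation 0*. The two main pulses need work at most $C\varepsilon$. By (5), the squeezes need $o(1)$. With $C\varepsilon h$ further visits, generation 0 supplies all of them and has work at least $\alpha$ to spare.

Generation 0 thus serves elements that it visited earlier. This is allowed, because offsets are arbitrary. The main element has load at most $n(K+1)\rho+C\varepsilon/h\le(1+C\varepsilon)u$, and the squeezing elements have load at most $u/2+C\varepsilon u$.

**Step 4. We multiply the available work, using $\kappa\theta(\gamma)>1$.**

Apply Lemma 2(ii) with a value slightly below $\gamma$, and perturb $x_1<1<x_2$ to rational numbers. Put

$$r=\frac{x_1}\gamma,\qquad \chi=\frac{1-x_1+1/k}{x_2-1}.$$

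For the mean-one law on $\{x_1,x_2\}$, we have $\chi\to\mathbb P(x_2)/\mathbb P(x_1)$ and $x_1+\chi x_2\to1/\mathbb P(x_1)$ as $k\to\infty$. We can therefore fix an integer $k$ such that

$$x_1\ln\frac\gamma{x_1}+\chi x_2\ln\frac\gamma{x_2}>0,\qquad\frac{x_1+\chi x_2}{1-r}<\kappa.\tag{6}$$

Choose positive integers $p,q$ with $p/q=x_1/(\chi x_2)$. By (6), $p$ streams of speed $x_1$ and $q$ streams of speed $x_2$ form a round.

Take workers of depth $J$, and put $\Lambda=Jh^{-2}$. A new flow of rate $uR$ emits a mass $m=uR\Lambda$ over a time $\Lambda$. It crosses $D$ new elements of rate $R$. The rate $R$ is arbitrary, and the constant $D$ is fixed below.

Before visit $i=0,\dots,D-1$, its parcels will lie in $k^i$ disjoint intervals of length $\ell_i=\Lambda(r/k)^i$, called *teeth*. Up to translation and the scale $\Lambda$, the positions of the teeth will not depend on $h$.

*(a) The workers.* At element $i$, workers arrive at speed $x_1$ during every tooth. Then, for each tooth in turn, take the latest unoccupied times before it, of total length $\chi\ell_i$, and let workers arrive there at speed $x_2$.

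The lead is at least $\ell_i/k$ throughout every tooth. To see this, let $t$ lie in a tooth, and let $\sigma$ be the start of the maximal occupied interval containing $t$. Every tooth that meets $[\sigma,t]$ has all its fast time in $[\sigma,t]$. Hence

$$\int_\sigma^t(x-1)\ \ge\ \big[\chi(x_2-1)-(1-x_1)\big]\ell_i=\ell_i/k .$$

Cut each tooth into $k$ equal *chunks*. Cut each chunk into $p$ equal parts and each fast interval into $q$ equal parts, one for each step of the round. Every step then receives the same mass. The work is $(x_1+\chi x_2)R\Lambda r^i$, and the load, including the new flow, is $u+O(h^{-2})$.

In a chunk starting at $t_0$, give the batch arriving from time $a$ the earlier gate

$$S(t_0)+\bar w+r(a-t_0).$$

This preserves (P2) and the order of the departure windows. The batches remain held, because the lead is at least the length of the chunk.

Each chunk thus leaves within an interval of length $\ell_{i+1}$. These intervals are the new teeth. Their left ends are at least $x_1\ell_i/k=\gamma\ell_{i+1}$ apart.

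*(b) The new flow.* Use worker widths $\Theta(w_i)$ at element $i$, where $w_i=\Lambda h^{i-D-2}$. Emit the new flow in parcels with windows of length $w_0/h$. At each visit, put a parcel in the worker batch whose arrival window contains its current window. If there is none, delete the parcel from the plan. Deletions do not affect (P2), which relies only on workers.

By induction, before visit $i$, the distinct current windows are disjoint and have length $O(w_i/h)$. Each carries a mass of the new flow of at most $(1+o(1))uRr^{-i}$ times its length.

There are $O(\Lambda/w_i)$ batch boundaries, so only a mass $O(m/h)$ is deleted. The new flow makes up a fraction $O(1/h)$ of any batch, so (P1) still holds with ratio $\gamma+o(1)$.

After $D$ visits, there are $N=k^D$ teeth. Each holds at most $(1+o(1))m/N$, and together they hold $(1-o(1))m$. Reduce the parcels so that all teeth hold the same mass $(1-o(1))m/N$. Each tooth is now a crew of depth $J'=(1-o(1))\Lambda/N$ and width $\ell_D=r^D\Lambda/N$.

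Squeeze all the teeth in the same elements, each with its own pulses and with the same delays. This is possible because their left ends are at least $\gamma\ell_D$ apart. The loads are at most $u/2+O(h^{-2})$.

*(c) The gain.* By (5), the total work spent is at most

$$\frac{hm}{\kappa}\Big[\frac{x_1+\chi x_2}{1-r}+Cr^D+o(1)\Big].$$

The $N$ new crews are ready and have made $O(\log h)$ visits. Within a route length of $h$, they can together supply work $(1-o(1))hm$. By (6), we can fix $D$ and $\delta>0$ so that, for large $h$, this is at least $1+\delta$ times the work spent.

**Step 5. We complete the plan and verify (4).**

The $N$ new crews belong to the same flows, at fixed distances $\Theta(J')$ from one another. They must therefore use the same elements and offsets. They can do so whenever the windows used by one crew in an element lie within a time $o(J')$: we repeat those batches at all $N$ positions. This multiplies the work by $N$ and changes no load.

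This condition holds for narrowing and for all of Step 4. When the new crews act as the workers of Step 4, we also repeat the parcels of the next new flow at the $N$ positions. Its emission lasts $J'h^{-2}$, so its emission windows remain disjoint.

Starting from the spare work of generation 0, we obtain generations $g=1,2,\dots$ in this way. Generation $g$ consists of $N^g$ identical crews of depth $\Theta(h^{1-2g})$. Their mutual distances are $\Omega(h^{1-2g})$ and $O(1/h)$. Together they can supply work $(1+\delta)^g\alpha$.

Fix $G\ge1$ with $(1+\delta)^G\alpha>B$, and set $w=h^{-1-2G}$. There is no circularity in this choice, since $B$ does not depend on $w$. Generation $G$ supplies the reset pulses. They last $O(w)$ and add $O(h^{-2})$ to the load.

These pulses come at $N^G$ positions in each reset element. We therefore split the group of Step 3(b) into $N^G$ equal parts, one per position, and divide the rate of the element by $N^G$. The total work is unchanged. The trailers share one batch, whose windows are enlarged by $O(1/h)$, so they remain within $[V-2\alpha,V+4\alpha)$.

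All streams are now supplied, and (P1)–(P4) hold with ratio $\gamma+o(1)$. The flows of Step 3 make at most $n(K+1)+C\varepsilon h+O(\log h)$ visits, and the other flows make at most $h$. All loads are at most $(1+C\varepsilon)u$. This proves (4). ∎

**Lemma 3.** *Suppose that a plan has ratio $\Gamma\ge1$, routes of at most $h$ visits and loads at most $u<1$. For all $\gamma>\Gamma$ and $u'\in(u,1)$, there are a network and a trace as described in Theorem 2, with $c=\gamma R$, at most $h$ hops per route and utilization at most $u'$.*

*Proof.* *Normalization.* Remove empty parcels and batches. Slightly increase the flow rates, slightly decrease the element rates to rational values, and use the ratio $\gamma$. The loads stay below $u'$, and every inequality of the plan that involves a positive mass becomes strict.

Fix the indices in (P2) and (P4). All constraints are then linear inequalities in the times and offsets, with integer coefficients. Tighten their nonzero constants slightly to rational numbers. The system remains feasible, so it has a rational solution. After a change of units, all times and offsets are integers, bounded in absolute value by some integer $H$.

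Write the element rates as $n_jR$, with integers $n_j\ge h$. Replace element $j$ by $n_j$ copies of rate $R$, and each flow by $\prod_jn_j$ equal subflows. At its $k$th visit, subflow $z$ uses copy $z+k$ modulo $n_j$. Each copy receives an equal share of every batch and of every flow rate, and no route repeats an element.

*The network.* For every integer $n$, make an instance of each element and each flow, with clock origin at global time $n$. The offsets determine which element instances a flow instance visits.

Identify instances whose indices agree modulo $4H+1$. This gives a finite network with utilization at most $u'$. All windows relevant to instance $n$ lie in $[n-2H,n+2H]$, so identified instances are active at disjoint times.

*The trace.* Map global time $t$ to real time $e^{\eta t}$. Use only the flow instances with $n\ge n_0$, and replace a parcel of mass $m$ in such an instance by $\lfloor\eta e^{\eta n}m\rfloor$ unit packets.

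The time change preserves order and inclusion. Up to rounding, durations and masses at instance $n$ are both multiplied by $\eta e^{\eta n}e^{O(\eta H)}$. Choose $\eta$ small and then $n_0$ large. The strict inequalities persist, with margins as large as we wish. The only exception is (P2) in the finitely many element instances that receive packets but miss some of their flows.

A source sends each parcel from the start of its emission window, with packets spaced by $1/\rho_f$. Thanks to the margins, it has arrival curve $\rho_ft+1$.

For skipped visits, divide real time into frames of length $\tau$, where $\sum_{f\ni j}(\rho_f\tau+1)<c\tau$ for all $j$. An element sends the skipping packets received in one frame back to back, in order, from the start of the next frame. Each flow keeps at most $\rho_f\tau+1$ such packets per frame, so they fit.

A packet thus completes its skipped visits within a time $(h+1)\tau$, while it is still inside its emission window. By (P3), it meets no batch on the way.

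An element sends the packets of batch $i$ in order of arrival, as early as possible from the gate $g_i$. By induction on the ends of the departure windows, (P1) and (P3) keep every packet within its assigned windows. As these windows are ordered, all elements are FIFO.

*The service curve.* Let $A_p$ and $Q_p$ be the arrival time and the start of transmission of packet $p$ at an element. A server of constant rate $R$ would start this packet at

$$S_p=\max_{l\le p}\{A_l+(p-l)/R\}.$$

Choose $T\ge2\tau$ larger than all waiting times in the exceptional instances. Then $Q_p\le T+S_p$ for the packets of those instances and for all skipping packets.

For any other packet, $Q_p=\max(A_p,\,g_i,\,Q_{p-1}+1/c)$, and (P2) gives $g_i\le S_p$. Since $S_p\ge\max(A_p,\,S_{p-1}+1/R)$, induction yields $Q_p\le T+S_p$ for all $p$.

As $c\ge R$, the output dominates that of the constant-rate server delayed by $T$. This is the service curve $R(t-T)^+$.

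Finally, the held batch of (P4) is entirely in the queue when its gate opens, and its number of packets tends to infinity with $n$. Backlog and delay are therefore unbounded. ∎

## V. Conclusion

For each fixed bound $\gamma>1$ on the ratio of line rate to guaranteed rate, equation (1) gives the critical utilization of finite FIFO networks as the hop count grows. At one element, knowing the line rate improves the delay bound by less than $l/R$. In a network, it raises the limit in (1) exactly when $\gamma<\gamma^*\approx1.255$, by a factor that tends to infinity as $\gamma\downarrow1$.

The unstable networks use unrestricted fan-in and the scheduling freedom left by the service curve. We have not determined the threshold for a fixed hop count, for bounded fan-in, for a specified scheduler, or for $c=R$. Theorem 1 remains a sufficient condition in each of these cases.

## References

[1] J.-Y. Le Boudec and P. Thiran, *Network Calculus: A Theory of Deterministic Queuing Systems for the Internet*. Springer, 2001.

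[2] E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, "Improved delay bound for a service curve element with known transmission rate," arXiv:1905.04956, 2019.

[3] E. Mohammadpour, E. Stai, and J.-Y. Le Boudec, "Improved network calculus delay bounds in time-sensitive networks," arXiv:2204.10906, 2022.

[4] A. Charny and J.-Y. Le Boudec, "Delay bounds in a network with aggregate scheduling," in *Quality of Future Internet Services*, 2000.

[5] M. Andrews, "Instability of FIFO in the permanent sessions model at arbitrarily small network loads," *ACM Trans. Algorithms*, vol. 5, no. 3, 2009.

[6] G. Rizzo and J.-Y. Le Boudec, "Stability and delay bounds in heterogeneous networks of aggregate schedulers," in *IEEE INFOCOM*, 2008.

[7] A. Bouillard, "Trade-off between accuracy and tractability of network calculus in FIFO networks," arXiv:2010.09263, 2020.

[8] J. G. Dai, "On positive Harris recurrence of multiclass queueing networks: A unified approach via fluid limit models," *Ann. Appl. Probab.*, vol. 5, no. 1, 1995.

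[9] B. Hajek, "Large bursts do not cause instability," *IEEE Trans. Automatic Control*, vol. 45, no. 1, 2000.

[10] M. Bramson, "Convergence to equilibria for fluid models of FIFO queueing networks," *Queueing Systems*, vol. 22, 1996.

[11] S. J. Golestani, "A stop-and-go queueing framework for congestion management," in *ACM SIGCOMM*, 1990.

[12] A. A. Fedotov, P. Harremoës, and F. Topsøe, "Refinements of Pinsker's inequality," *IEEE Trans. Information Theory*, vol. 49, no. 6, 2003.
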